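\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ev}{\mathcal{E}}
\newcommand{\ctx}{\mathcal{C}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FO}[1]{\ensuremath{\mathrm{FO}^{#1}}}
\newcommand{\CL}[1]{\ensuremath{\mathrm{C}^{#1}}}
\newcommand{\modP}{\ensuremath{\#_p\mathsf{P}}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Modular Weighted First-Order Model Counting \\ with Bounded Treedepth Binary Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

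\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) under binary evidence of bounded treewidth is tractable in two incomparable settings: when the sentence has two variables, and when every predicate left open by the evidence is unary. For exact counting, the two restrictions cannot both be dropped unless $\#\mathsf{P}_1\subseteq\mathsf{FP}$. We ask under which evidence they can be dropped if the weights are integers and the count is wanted modulo a fixed integer. For the three-variable fragment with counting quantifiers, and for counting monadic second-order logic over unary and binary predicates, we give a linear-time algorithm when the Gaifman graph of the evidence has bounded \emph{treedepth}, and a polynomial-time algorithm when the evidence has bounded shrub-depth. This extends the Specker--Blatter theorem to evidence of unbounded size. On every subgraph-closed class of unbounded treedepth, a three-variable sentence is \modP-hard for every prime $p$. With four or more variables and predicates of higher arity, the boundary for subgraph-closed classes moves to \emph{vertex integrity}: residues take quasi-polynomial time if it is bounded, and can be \modP-hard otherwise.
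\end{abstract}

\section{Introduction}

In weighted first-order model counting (WFOMC) one fixes a sentence and weights for its predicates, and computes the total weight of the models over a finite domain. The problem underlies lifted probabilistic inference and expresses many questions of enumerative combinatorics. It takes time polynomial in the domain size for the two-variable fragments \FO2 and \CL2 \citep{vdb11,vdb14,kuzelka21}, and it is $\#\mathsf{P}_1$-hard for a sentence with three variables \citep{beame15}.

\emph{Evidence} makes the interpretation of some predicates part of the input. Arbitrary binary evidence makes even \FO2 hard \citep{vdb12}, while evidence of bounded Boolean rank does not \citep{vdb13}. \citet{kula25} proved that \CL2 stays tractable when the Gaifman graph of the evidence has bounded treewidth. They also pointed out that their theorem is incomparable with that of \citet{courcelle90}. Courcelle's theorem and its counting version \citep{als91} place no limit on the variables, but they sum over unary predicates only. The theorem of K\r{u}la et al.\ sums over binary predicates, but it needs two variables.

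Simple problems fall between the two. Consider
\begin{equation}\label{eq:poset}
\forall x\forall y\forall z:\ \lnot R(x,x)\land\bigl(R(x,y)\land R(y,z)\to R(x,z)\bigr)\land\bigl(E(x,y)\to R(x,y)\bigr),
\end{equation}
where $E$ is given as evidence. The models are the strict partial orders that contain $E$. The sentence has three variables and an uninterpreted binary predicate, so neither theorem applies.

The hardness of \FO3 is an obstacle to exact counting, but it leaves room for counting modulo a fixed integer $m$. Indeed, by the Specker--Blatter theorem \citep{bs81,specker88}, the number of models of a monadic second-order sentence over unary and binary predicates is, modulo $m$, an ultimately periodic function of the domain size. That theorem rests on the symmetry of the domain, which binary evidence destroys. We therefore ask: \emph{under which binary evidence can we count modulo $m$ with both many variables and uninterpreted binary predicates?}

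\subsection{Our Contributions}

Throughout, the sentence, its integer weights and the modulus are fixed. Our main result concerns two logics, both without cardinality constraints. One is counting monadic second-order logic over predicates of arity at most two, which we call \emph{binary CMSO}. The other is \CL3, the three-variable fragment with counting quantifiers, in which ternary predicates are allowed. For both we compute WFOMC modulo $m$ in linear time if the Gaifman graph of the evidence has bounded treedepth. Under the weaker assumption of bounded shrub-depth, which admits dense evidence, the time is polynomial (Theorem~\ref{thm:main}). The main step is a deletion rule: if the evidence contains enough interchangeable copies of a small piece, then some of them can be deleted without changing the residue, \emph{whatever the rest of the evidence is}.

We then show that these are the exact boundaries, and that a fourth variable moves them.
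\begin{itemize}
\item On every subgraph-closed class of Gaifman graphs of unbounded treedepth, an \FO3 sentence is \modP-hard modulo every prime $p$ (Theorem~\ref{thm:paths}).
\item On every hereditary class of evidence graphs of unbounded shrub-depth, with unary evidence allowed, some \FO3 sentence has no polynomial-time algorithm modulo any prime unless $\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}$ (Theorem~\ref{thm:hereditary}).
\item On every subgraph-closed class of unbounded vertex integrity, such as the star forests, \FO4 with ternary predicates is \modP-hard. So is \FO3 with one cardinality constraint (Theorem~\ref{thm:stars}). If the vertex integrity is bounded, quasi-polynomial time suffices for every first-order sentence (Theorem~\ref{thm:vi}).
\end{itemize}
Table~\ref{tab:summary} places these results next to the two-variable case. Section~\ref{sec:app} applies the algorithm to graph completion and packing problems. Its constants are very large, and we make no claim of practical efficiency.

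\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Sentences & Count & Parameter & If bounded & If unbounded\\
\hline
\CL2 \citep{kula25} & exact & treewidth & polynomial & (not studied here)\\
\CL3, binary CMSO & mod $m$ & treedepth & linear & hard for \FO3\\
first-order, any arity & mod $m$ & vertex integrity & quasi-polynomial & hard for \FO4\\
\hline
\end{tabular}
\caption{WFOMC with Gaifman graphs from a subgraph-closed class. ``Hard'' means that, for each prime $p$ dividing $m$, some sentence is \modP-hard.}
\label{tab:summary}
\end{table}

\begin{remark}
The closest earlier results are extensions of the Specker--Blatter theorem. \citet{fm03} extended it to CMSO, and \citet{fm24} to a fixed number of hard-wired constants, which amounts to evidence on boundedly many elements. Our evidence may involve every element. Periodicity fails in general for predicates of arity four \citep{fischer03} and three \citep{fm24}. We borrow three ideas: cancelling models by a cyclic group action, from Specker and Blatter; pruning repeated subtrees, from model checking on shallow trees \citep{gh15}; and grouping elements repeatedly into blocks of $p$, from Fischer's counterexample. Our question differs from that of \citet{sun26}, who put moduli into the quantifiers of a two-variable sentence and count exactly.
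\end{remark}

\section{Preliminaries}

\subsection{Logics}

We write $[n]=\{1,\dots,n\}$. Vocabularies are finite and relational, and equality is available. \FO{k} consists of the first-order sentences with at most $k$ variables, which may be quantified repeatedly. \CL3 extends \FO3 by the quantifiers $\exists_{\ge k}$, $\exists_{\le k}$ and $\exists_{=k}$, over predicates of arity at most three. CMSO extends first-order logic by quantifiers over sets of elements and by atoms $|X|\equiv i \pmod j$. A \emph{cardinality constraint} $|R|=k$ fixes the number of true atoms of $R$, with $k$ part of the input. Such constraints are allowed only where we say so.

The \emph{atomic type} of a tuple lists the equalities among its entries and the truth values of all atoms formed from them. We use the following composition theorem.

\begin{lemma}[\citealp{courcelle90,makowsky04}]\label{lem:fv}
For every CMSO sentence $\Phi$ there is a finite list of CMSO sentences with the following property. For finite, possibly empty, structures $A$ and $B$, the truth of $\Phi$ in their disjoint union is determined by which listed sentences hold in $A$ and which hold in $B$.
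\end{lemma}

\subsection{WFOMC with Evidence}

The predicates of a sentence $\Psi$ are divided into \emph{evidence predicates}, of arity one or two, and \emph{free predicates}.

\begin{definition}[Evidence]
\emph{Evidence} $\ev$ consists of a domain $\Delta$ of size $n\ge1$ and an interpretation of the evidence predicates on $\Delta$, given by the list of its true atoms. Its \emph{Gaifman graph} joins two distinct elements if they occur together in a true atom.
\end{definition}

This is the closed-world form of \citet{kula25}. They reduce the open-world form to it by adding fresh evidence predicates and a two-variable conjunct, and this reduction is available in all our logics.

\begin{definition}[WFOMC]
Let $w,\overline w$ map predicates to integers. The weight of a possible world is the product, over all ground atoms $R(\bar a)$, of $w(R)$ if the atom is true and $\overline w(R)$ if it is false. We write
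\[
Z(\ev)=\mathsf{WFOMC}(\Psi\land\ev,\Delta,w,\overline w)
\]
for the total weight of the models of $\Psi$ that agree with $\ev$.
\end{definition}

For a prime $p$, a problem is \emph{\modP-hard} if counting the satisfying assignments of a CNF formula modulo $p$ reduces to it in polynomial time. By \citet{vv86}, a polynomial-time algorithm for such a problem implies $\mathsf{NP}=\mathsf{RP}$, and polynomial-size circuits imply $\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}$. Hardness modulo $p$ carries over to every modulus divisible by $p$.

\subsection{Treedepth, Shrub-Depth and Vertex Integrity}

The \emph{treedepth} of a graph is the least height of a rooted forest on its vertices in which every edge joins a vertex to one of its ancestors. A class has bounded treedepth if and only if the paths in its graphs have bounded length \citep{sparsity}. A class has bounded \emph{vertex integrity} if, for some $d$, each of its graphs has a set of at most $d$ vertices whose removal leaves components of at most $d$ vertices. A class is \emph{hereditary} if it is closed under induced subgraphs.

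\begin{definition}[Tree-Model]
An \emph{$(h,c)$-tree-model} of $\ev$ is a rooted tree of height at most $h$ with leaf set $\Delta$, whose leaves are colored with $c$ colors so that:
\begin{itemize}
\item the evidence atoms on a single element depend only on its color;
\item the evidence atoms on a pair $(a,b)$ with $a\ne b$ depend only on the colors of $a$ and $b$ and on the depth of their lowest common ancestor.
\end{itemize}
A class of evidence has \emph{bounded shrub-depth} if all its members have $(h,c)$-tree-models for some fixed $h$ and $c$.
\end{definition}

For graphs this is the notion of \citet{ganian19}. They put all leaves at the same depth, which can be arranged by subdividing the edges above the leaves. Evidence of bounded Boolean rank has tree-models of height one with boundedly many colors. The next fact is standard.

\begin{lemma}\label{lem:td}
If the Gaifman graph has bounded treedepth, then an $(h,c)$-tree-model with bounded $h$ and $c$ can be computed in time $O(n)$.
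\end{lemma}

\begin{proof}
The graph has $O(n)$ edges. A depth-first search forest has bounded height, and every edge joins a vertex to an ancestor. Add a common root, and attach below each vertex $a$ a new leaf that represents $a$. Color this leaf by the depth of $a$, the evidence atoms on $a$, and the evidence atoms between $a$ and its ancestor at each depth. The depth of the lowest common ancestor of two leaves, together with their colors, tells whether one of the two vertices is an ancestor of the other. If so, the atoms between them are recorded in the color of the lower one. If not, they are all false.
\end{proof}

\section{Approach}

In this section $\Psi$ is a sentence of \CL3 or of binary CMSO. By the Chinese remainder theorem we may assume that the modulus is a prime power $q=p^e$.

We may also assume that all weights are $1$. For a predicate $R$, choose $a,b\in[q]$ with $a\equiv w(R)$ and $b\equiv\overline w(R)\pmod q$. Add free predicates $R_1,\dots,R_q$ of the same arity as $R$. Require that each tuple satisfies exactly one $R_i$, where $i\le a$ if the tuple satisfies $R$ and $i\le b$ otherwise. After doing this for all original predicates, the sentence is still in its logic, and the number of extensions of an original model is congruent to its weight. From now on $Z(\ev)$ is a number of models.

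\subsection{Interchangeable Copies}

We begin with a small instance of the deletion rule.

\begin{example}
Let $Z_N$ count the partitions into independent sets of a graph that contains $N$ pairwise non-adjacent vertices with the same neighborhood. Swapping two of these vertices fixes a partition exactly when they share a block or both form singleton blocks. The other partitions come in pairs, so $Z_{N+2}\equiv Z_{N+1}+Z_N\pmod 2$, and hence $Z_{N+3}\equiv Z_N\pmod 2$. The rest of the graph plays no role.
\end{example}

In general the repeated piece has several elements.

\begin{definition}[Pattern and Context]
A \emph{pattern} $\Pi$ of size $s$ is evidence on $[s]\times\{0,1\}$ for which exchanging the two copies of $[s]$ is an automorphism. For $N\ge2$, let $\Pi^N$ be the evidence on $X=[s]\times\ZZ_N$ in which every two copies of $[s]$ induce $\Pi$.

A \emph{context} $\ctx$ is evidence on a disjoint union $[s]\cup Y$ that agrees on $[s]$ with one copy in $\Pi$. We write $\ctx[\Pi^N]$ for the evidence on $X\cup Y$ that induces $\Pi^N$ on $X$, and induces $\ctx$ on $([s]\times\{i\})\cup Y$ for each $i$.
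\end{definition}

Let $N\ge q$ be a power of $p$. The group $\ZZ_N$ acts on $\ctx[\Pi^N]$ by shifting the copies and fixing $Y$, so it permutes the models. Let $H=q\ZZ_N$ be its subgroup of index $q$, and call a world \emph{invariant} if $H$ fixes it. The subgroups of $\ZZ_N$ form a chain. The stabilizer of a non-invariant model is therefore contained in $H$. Its orbit consists of non-invariant models and has size divisible by $q$. So only invariant models matter modulo $q$.

A \emph{core} is an invariant world on $X$ that agrees with $\Pi^N$. Let $f(A,\ctx)$ be the number of invariant models of $\Psi$ that agree with $\ctx[\Pi^N]$ and restrict to the core $A$. We have shown that
\begin{equation}\label{eq:cores}
Z(\ctx[\Pi^N])\equiv\sum_{A}f(A,\ctx)\pmod q,
\end{equation}
where $A$ ranges over the cores on $[s]\times\ZZ_N$.

Give $(a,i)\in X$ the \emph{label} $(a,i\bmod q)$ from the set $\Lambda=[s]\times\ZZ_q$. The group $H$ acts freely and transitively on the elements of each label $\lambda$. Let $x_\lambda$ be the one with $0\le i<q$. Consider the free atoms that contain an element of $Y$ and at most one distinct element of $X$. In an invariant world, such an atom has the same value as the atom obtained by replacing its element of $X$, if any, with the corresponding $x_\lambda$. A truth assignment to these representative atoms is called a \emph{frame}. Each frame extends in exactly one invariant way to all the atoms just considered. The set of frames depends neither on $N$ nor on the core.

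\subsection{Finite Summaries of Cores}

The number of cores grows with $N$. We show that, modulo $q$, contexts can distinguish only finitely many of them.

\begin{lemma}\label{lem:summary}
There is a constant $K\ge1$, depending only on $\Psi$, with the following property. For every pattern $\Pi$ there is a map $\tau$ with finite range, defined on the cores of $\Pi^N$ for all powers $N\ge qK$ of $p$, such that
\[
\tau(A)=\tau(A')\quad\Longrightarrow\quad f(A,\ctx)\equiv f(A',\ctx)\pmod q\quad\text{for every context }\ctx.
\]
Here $A$ and $A'$ may belong to different values of $N$.
\end{lemma}

\begin{proof}[Proof for binary CMSO]
Take $K=1$. All predicates have arity at most two, so an invariant world is given by a core $A$ and a frame $F$. Let $A^+$ be $A$ with a unary predicate $U_\lambda$ for each label. Let $B_F$ be the world on $Y$ given by $\ctx$ and $F$, with additional unary predicates $R^{\to}_\lambda(y)$ and $R^{\leftarrow}_\lambda(y)$ that record $R(x_\lambda,y)$ and $R(y,x_\lambda)$ for each binary predicate $R$. The predicates added to one structure are empty in the other. Obtain $\Phi$ from $\Psi$ by replacing each binary atom $R(x,y)$ with
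\[
R(x,y)\lor\bigvee_{\lambda\in\Lambda}\bigl(U_\lambda(x)\land R^{\to}_\lambda(y)\bigr)\lor\bigvee_{\lambda\in\Lambda}\bigl(R^{\leftarrow}_\lambda(x)\land U_\lambda(y)\bigr).
\]
The world given by $A$ and $F$ satisfies $\Psi$ if and only if the disjoint union of $A^+$ and $B_F$ satisfies $\Phi$. The sentence $\Phi$ depends neither on $N$ nor on $\ctx$. Let $\tau(A)$ record which sentences in the list of Lemma~\ref{lem:fv} hold in $A^+$. Two cores with the same value of $\tau$ form models with exactly the same frames.
\end{proof}

With ternary predicates, each element of $Y$ defines binary relations of its own on $X$, so the interaction between $X$ and $Y$ no longer passes through the labels alone. We handle this by a second cancellation modulo $q$.

\begin{proof}[Proof for \CL3]
\emph{Normal form.} Express all quantifiers through $\exists_{\ge k}$. Repeatedly replace an innermost quantified subformula by a fresh binary atom in the two variables that its quantifier does not bind, and add the definition of this atom. After renaming variables, we obtain
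\[
\forall x\forall y\forall z:\varphi_0\ \land\ \bigwedge_{i=1}^{r}\forall x\forall y:\bigl(Q_i(x,y)\leftrightarrow\exists_{\ge k_i}z:\varphi_i(x,y,z)\bigr)
\]
with quantifier-free $\varphi_i$. Every model of $\Psi$ has exactly one extension to a model of this sentence, so we may assume throughout this section that $\Psi$ has this form.

Let $K=\max\{1,k_1,\dots,k_r\}$. Let $M=\{0,\dots,K\}^{r+1}$ be the commutative monoid whose operation $\oplus$ is coordinatewise addition truncated at $K$. For elements $a,b,c$, let $v(a,b,c)\in M$ list the truth values of $\lnot\varphi_0,\varphi_1,\dots,\varphi_r$ at $(a,b,c)$, and put
\[
\cnt(a,b)=\bigoplus_{c\in X\cup Y}v(a,b,c).
\]
The sentence imposes on each ordered pair $(a,b)$, with $a=b$ allowed, a condition on its atomic type and on $\cnt(a,b)$. Call the pair \emph{legal} if it meets this condition. A world is a model if and only if all pairs are legal.

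\emph{Columns.} Fix a core $A$. The free atoms not determined by $A$ and a frame are the ternary atoms with two distinct elements of $X$ and one element of $Y$. For each $H$-orbit $o$ of two-element subsets of $X$, fix an ordered representative $(a_o,b_o)$. Call $o$ \emph{swapped} if some element of $H$ exchanges $a_o$ and $b_o$. A \emph{column} for $o$ assigns truth values, for all $y\in Y$, to the atoms whose arguments are $a_o,b_o,y$ in some order. If $o$ is swapped, we require the assignment to be symmetric in $a_o$ and $b_o$. The invariant worlds with core $A$ correspond bijectively to the choices of a frame and one column for every orbit.

For $a,b\in X$, the value $\inn(a,b)=\bigoplus_{c\in X}v(a,b,c)$ is determined by $A$. The \emph{header} of $A$ lists, for each $\lambda$, the atomic type of $x_\lambda$ and the value $\inn(x_\lambda,x_\lambda)$. The \emph{kind} of an orbit $o$ consists of the labels of $a_o$ and $b_o$, the atomic type of $(a_o,b_o)$, the values $\inn(a_o,b_o)$ and $\inn(b_o,a_o)$, and whether $o$ is swapped. Headers and kinds range over finite sets that do not depend on $N$. Let $n_\kappa$ be the number of orbits of kind $\kappa$.

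\emph{Legality.} Fix a context and a frame. It suffices to check one pair from each $H$-orbit of ordered pairs. There are four cases.
\begin{enumerate}
\item A pair $(y,y')\in Y^2$. The elements of label $\lambda$ contribute $|H|$ copies of $v(y,y',x_\lambda)$ to $\cnt(y,y')$. As $|H|=N/q\ge K$, this has the same effect as $K$ copies. So legality is determined by the header.
\item A pair $(x_\lambda,x_\lambda)$. Its count is $\inn(x_\lambda,x_\lambda)\oplus\bigoplus_{y\in Y}v(x_\lambda,x_\lambda,y)$. Again legality is determined by the header.
\item The pairs $(a_o,b_o)$ and $(b_o,a_o)$. We have $\cnt(a_o,b_o)=\inn(a_o,b_o)\oplus\bigoplus_{y\in Y}v(a_o,b_o,y)$, and likewise for the reversed pair. Legality is determined by the kind and the column of $o$. Call the column \emph{good} if both pairs are legal.
\item A pair $(x_\lambda,y)$ or $(y,x_\lambda)$ with $y\in Y$. Let $I$ be the set of these pairs. Their atomic types, and the terms of their counts with $c\in Y\cup\{x_\lambda\}$, are determined by the header. We group the terms with $c\in X\setminus\{x_\lambda\}$ by the orbit $o$ of $\{x_\lambda,c\}$.

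Exactly one translate of $(a_o,b_o)$ starts with $x_\lambda$ if $a_o$ has label $\lambda$, and none does otherwise. The same holds for $(b_o,a_o)$, and the two pairs have the same translates exactly when $o$ is swapped. So $o$ contributes to $\cnt(x_\lambda,y)$ the term $v(a_o,y,b_o)$ if $a_o$ has label $\lambda$, and the term $v(b_o,y,a_o)$ if $b_o$ has label $\lambda$ and $o$ is not swapped. For $\cnt(y,x_\lambda)$ the first two arguments of $v$ are exchanged. Together these contributions form an element of $M^I$ that depends only on the kind and the column of $o$.
\end{enumerate}

Let $\ZZ[M^I]$ be the monoid ring, with basis elements $\langle u\rangle$ for $u\in M^I$ and product $\langle u\rangle\langle u'\rangle=\langle u\oplus u'\rangle$. For a kind $\kappa$, let $g_\kappa$ be the sum of $\langle u\rangle$ over the good columns of an orbit of kind $\kappa$, where $u$ is the contribution from case~4. Define a linear map $L:\ZZ[M^I]\to\ZZ$ as follows. Put $L\langle u\rangle=1$ if the pairs in cases~1 and~2 are legal and the total contribution $u$ makes all pairs in $I$ legal, and put $L\langle u\rangle=0$ otherwise. The number of invariant models with the given core and frame is
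\begin{equation}\label{eq:product}
L\Bigl(\prod_\kappa g_\kappa^{\,n_\kappa}\Bigr).
\end{equation}
The core enters this expression only through its header and the numbers $n_\kappa$.

\emph{The exponents.} The ring $\ZZ[M^I]$ grows with $Y$, but its elements have a common eventual period modulo $q$. Choose $j$ with $p^j\ge K$. Then $\langle u\rangle^{p^j}=\langle u\rangle^{p^{j+1}}$ for all $u$, because in both powers each nonzero coordinate has become $K$. The $p$-th power map is additive modulo $p$ and fixes the integers modulo $p$. Hence $g^{p^j}\equiv g^{p^{j+1}}\pmod p$ for every $g\in\ZZ[M^I]$. In a commutative ring, $\alpha\equiv\beta\pmod{p^i}$ with $i\ge1$ implies $\alpha^p\equiv\beta^p\pmod{p^{i+1}}$. With $T=p^{j+e-1}$ we obtain
\[
g^{T}\equiv g^{pT}\pmod q\qquad\text{for every }g\in\ZZ[M^I].
\]
The number $T$ does not depend on $Y$. Let $\tau(A)$ consist of the header and, for each kind $\kappa$, the two numbers $\min\{n_\kappa,T\}$ and $n_\kappa\bmod (p-1)T$. Then $\tau(A)$ determines \eqref{eq:product} modulo $q$ for every context and frame. Summing over the frames proves the lemma.
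\end{proof}

\subsection{The Deletion Rule}

\begin{lemma}\label{lem:delete}
For every $s\ge1$ there are integers $2\le N_s<N'_s$ such that
\[
Z(\ctx[\Pi^{N'_s}])\equiv Z(\ctx[\Pi^{N_s}])\pmod q
\]
for every pattern $\Pi$ of size $s$ and every context $\ctx$.
\end{lemma}

\begin{proof}
For a value $\theta$ of the map $\tau$ belonging to $\Pi$, fix a core $A_\theta$ with $\tau(A_\theta)=\theta$. Let $c_{\Pi,\theta}(N)$ be the number of cores of $\Pi^N$ with value $\theta$. For every power $N\ge qK$ of $p$, equation~\eqref{eq:cores} and Lemma~\ref{lem:summary} give
\[
Z(\ctx[\Pi^N])\equiv\sum_\theta c_{\Pi,\theta}(N)\,f(A_\theta,\ctx)\pmod q.
\]
There are finitely many patterns of size $s$. So the vector $(c_{\Pi,\theta}(N)\bmod q)_{\Pi,\theta}$ takes finitely many values, and two powers $N_s<N'_s$ give the same one.
\end{proof}

\subsection{The Algorithm and Its Time Complexity}

Consider an $(h,c)$-tree-model of $\ev$. Suppose that a node has $N'_s$ children whose subtrees have $s$ leaves each and are isomorphic as colored rooted trees. Two leaves from different subtrees of this family have that node as their lowest common ancestor. A leaf outside the family has the same lowest common ancestor with every leaf inside it. Hence $\ev$ has the form $\ctx[\Pi^{N'_s}]$, and by Lemma~\ref{lem:delete} we may delete $N'_s-N_s$ of the subtrees.

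Call a colored tree \emph{reduced} if it contains no such family. Up to isomorphism there are finitely many reduced trees of height at most $h$ with $c$ colors. Indeed, by induction on the height, the subtrees below the root fall into finitely many isomorphism classes, and a class with $s$ leaves occurs fewer than $N'_s$ times. Let $n_0$ be the largest number of leaves of such a tree. The algorithm uses only the constants $n_0$ and $N_s,N'_s$ for $s\le n_0$.

\paragraph{With a Tree-Model}
We process the nodes from the leaves upwards. When we reach a node, the subtrees of its children are reduced and so have bounded size. We group them by isomorphism class and apply the deletion rule to each class as often as possible. This takes time linear in the number of children, and $O(n)$ in total. At most $n_0$ elements remain, and we count the models over them by enumeration.

\paragraph{Without a Tree-Model}
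Suppose that $\ev$ has an unknown $(h,c)$-tree-model and more than $n_0$ elements. The tree is then not reduced. At a deepest node where the rule applies, the subtrees of the children are reduced. So $\ev$ has the form $\ctx[\Pi^{N'_s}]$ for some $s\le n_0$. We find such a presentation in polynomial time by trying all tuples of $sN'_s$ elements, and we delete $N'_s-N_s$ copies. The result is an induced substructure of $\ev$, so it again has an $(h,c)$-tree-model. After fewer than $n$ rounds at most $n_0$ elements remain.

\medskip
Together with Lemma~\ref{lem:td}, this proves our main theorem.

\begin{theorem}\label{thm:main}
Fix a sentence of \CL3 or of binary CMSO, integer weights, and a modulus $m\ge2$. On every class of evidence of bounded shrub-depth, $Z(\ev)\bmod m$ can be computed in time polynomial in $n$. On every class of evidence whose Gaifman graphs have bounded treedepth, it can be computed in time $O(n)$.
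\end{theorem}

\subsection{Implications of the Result}

If there are no evidence predicates, Lemma~\ref{lem:delete} with $s=1$ says that the counts for domain sizes $n+N_1$ and $n+N'_1$ agree modulo $q$ for all $n\ge0$. This is the periodicity theorem of Specker and Blatter, and it covers \CL3 with ternary predicates as well.

Theorem~\ref{thm:main} also allows individual unary and binary ground atoms to have integer weights of their own. For each such predicate $R$ and all $a,b\in[q]$, add an evidence predicate that marks the exceptional atoms of $R$ whose two weights are congruent to $a$ and $b$. The elimination of weights at the start of this section can read $a$ and $b$ from these marks. It suffices that the evidence, with the marks included, has bounded shrub-depth.

\section{Limits of the Approach}

\subsection{Counting over an Ordered Set}

All our lower bounds use the evidence to force a linear order, after which a standard simulation applies \citep[cf.][]{sst95,beame15}. All weights in these reductions are $1$. Let $\nm{Lin}$ be the \FO3 sentence stating that $<$ is a strict linear order on a unary predicate $D$ and is false on all other pairs. Let $\#\phi$ be the number of satisfying assignments of a CNF formula $\phi$.

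\begin{lemma}\label{lem:tableau}
There is an \FO3 sentence $\Theta$ over $D$, $<$, unary letter predicates and further binary predicates, with the following property. From $\phi$ one can compute in polynomial time a word $u$ such that, whenever $\nm{Lin}$ holds and the letters spell $u$ along $(D,<)$, exactly $\#\phi$ interpretations of the further predicates satisfy $\Theta$.
\end{lemma}

\begin{proof}
Fix a deterministic one-tape machine that reads $\phi$, followed by one bit per variable, and decides in polynomial time whether the bits satisfy $\phi$. We may assume that it never moves left of its input and that it repeats its halting configuration forever. Attach the state to the scanned symbol. Each symbol of the next configuration is then a function $\delta$ of three consecutive symbols of the current one. Let $u$ be the initial configuration with a wildcard in place of each bit. Pad it with blanks on both sides, so that its length exceeds the running time and the head never reaches either end.

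The atom $T_\gamma(x,y)$ means that cell $y$ holds the symbol $\gamma$ at time $x$. The sentence $\Theta$ states that exactly one $T_\gamma$ holds on each pair in $D^2$, and none elsewhere. It states that the first row agrees with $u$, with either bit allowed at a wildcard, that the first and last columns are blank, and that the accepting state occurs. Finally, let $\nm{Succ}(x,y)$ abbreviate $x<y\land\lnot\exists z:(x<z\land z<y)$. For all symbols $\alpha,\beta,\gamma$, the sentence contains
\begin{align*}
\forall x\forall y:\ \Bigl(\exists z:\ &\nm{Succ}(z,x)\land T_\beta(z,y)\land\bigl(\exists x:\nm{Succ}(x,y)\land T_\alpha(z,x)\bigr)\\
&\land\bigl(\exists x:\nm{Succ}(y,x)\land T_\gamma(z,x)\bigr)\Bigr)\to T_{\delta(\alpha,\beta,\gamma)}(x,y).
\end{align*}
The bits in the first row determine all other rows, and the accepting state occurs exactly when they satisfy $\phi$.
\end{proof}

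In each reduction below, $t$ is the length of $u$. Unary evidence declares $D=\{d_1,\dots,d_t\}$ and puts the $i$-th letter of $u$ on $d_i$. The predicate $<$ is free. We give further evidence and a sentence $\Omega$ that does not mention the $T_\gamma$, such that $d_1<\dots<d_t$ in all models of $\nm{Lin}\land\Omega$. If there are $U$ such models, then
\begin{equation}\label{eq:reduction}
Z(\ev)=U\cdot\#\phi\qquad\text{for }\Psi=\nm{Lin}\land\Omega\land\Theta.
\end{equation}
This reveals $\#\phi\bmod p$ whenever $U$ is easy to compute and not divisible by $p$.

\subsection{Three Variables}

\begin{theorem}\label{thm:paths}
There is an \FO3 sentence over unary and binary predicates with the following property. For every prime $p$ and every subgraph-closed class $\gc$ of unbounded treedepth, computing $Z(\ev)\bmod p$ is \modP-hard on evidence with Gaifman graph in $\gc$.
\end{theorem}

\begin{proof}
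The class contains every path. Use the evidence $E(d_i,d_{i+1})$ for $i<t$, and let $\Omega$ be $\forall x\forall y:E(x,y)\to x<y$. Then \eqref{eq:reduction} holds with $U=1$.
\end{proof}

For dense evidence we need two families of graphs. A \emph{flipped half-graph} of order $t$ has two rows $d_1,\dots,d_t$ and $b_1,\dots,b_t$, each a clique or an independent set. Either $d_i$ and $b_j$ are adjacent exactly when $i\le j$, or they are adjacent exactly when $i>j$. A \emph{flipped $3P_t$} has three rows $(d_i)$, $(b_i)$ and $(c_i)$, indexed by $[t]$, and is given by a symmetric function $F:[t]^2\to\{0,1\}$. Distinct vertices with indices $i$ and $j$ are adjacent exactly when $F(i,j)=1$, except that adjacency is reversed for consecutive vertices of the same row.

\begin{lemma}[{\citealp[Theorem 1.1]{mahlmann25}}]\label{lem:obstructions}
A hereditary graph class has unbounded shrub-depth if and only if, for every $t$, it contains a flipped half-graph of order $t$ or a flipped $3P_t$.
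\end{lemma}

\begin{theorem}\label{thm:hereditary}
Let $\gc$ be a hereditary graph class of unbounded shrub-depth. Consider evidence consisting of the edge relation $E$ of a graph in $\gc$ and arbitrary unary evidence. There is an \FO3 sentence over unary and binary predicates such that $Z(\ev)\bmod p$ is not computable in polynomial time on this evidence for any prime $p$, unless $\mathsf{NP}\subseteq\mathsf{P}/\mathrm{poly}$.
\end{theorem}

\begin{proof}
In each of the two families, a graph contains members of all smaller orders as induced subgraphs. So one alternative of Lemma~\ref{lem:obstructions} holds for all $t$. Mark the row $(b_i)$ by a unary evidence predicate $B$, and the row $(c_i)$, if present, by $C$.

In a flipped half-graph, the neighborhoods of the $d_i$ inside $B$ form a strict chain. Renumber the $d_i$ so that the chain increases, and let $\Omega$ be
\[
\forall x\forall y:\ \bigl(D(x)\land D(y)\land\exists z:(B(z)\land\lnot E(x,z)\land E(y,z))\bigr)\to x<y.
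\]

In a flipped $3P_t$, put
\begin{align*}
\nm{Twin}(y,z)&=\forall x:\ C(x)\to(E(x,y)\leftrightarrow E(x,z)),\\
\nm{Adj}(x,y)&=\exists z:\ B(z)\land\nm{Twin}(y,z)\land\lnot(E(x,y)\leftrightarrow E(x,z)).
\end{align*}
The formula $\nm{Twin}(d_j,b_k)$ holds exactly when $F(\cdot,j)=F(\cdot,k)$, and in particular for $k=j$. For every such $k$, the atom $E(d_i,b_k)$ has value $F(i,j)$. Hence, for $i\ne j$, the formula $\nm{Adj}(d_i,d_j)$ holds exactly when $|i-j|=1$. Mark $d_i$ by the unary evidence predicate $D_{i\bmod 3}$, and let $\Omega$ be
\[
\bigwedge_{i\in\ZZ_3}\forall x\forall y:\ \bigl(D_i(x)\land D_{i+1}(y)\land\nm{Adj}(x,y)\bigr)\to x<y.
\]

In both cases \eqref{eq:reduction} holds with $U=1$. The graph depends only on $t$ and has at most $3t$ vertices, so it can be supplied as advice. A polynomial-time algorithm for $Z(\ev)\bmod p$ thus gives polynomial-size circuits for $\#\phi\bmod p$.
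\end{proof}

\subsection{Four Variables and Cardinality Constraints}

Star forests have treedepth two, so Theorem~\ref{thm:main} applies to them. We now show that a fourth variable with ternary predicates, or a single cardinality constraint, can sort the stars by size.

\begin{theorem}\label{thm:stars}
Let $p$ be a prime and let $\gc$ be a subgraph-closed class of unbounded vertex integrity. On evidence with Gaifman graph in $\gc$, computing $Z(\ev)\bmod p$ is \modP-hard
\begin{enumerate}
\item for some \FO3 sentence over unary and binary predicates with one cardinality constraint;
\item for some \FO4 sentence over predicates of arity at most three.
\end{enumerate}
\end{theorem}

\begin{proof}
The class contains all paths or all star forests. Otherwise, for some $k$, no graph in $\gc$ contains a path on $k$ vertices or $k$ disjoint copies of the star $K_{1,k}$. Delete from such a graph a maximal family of disjoint copies of $K_{1,k}$, which covers fewer than $k(k+1)$ vertices. The rest has maximum degree below $k$ and no path on $k$ vertices, so its components have at most $k^k$ vertices. This contradicts unbounded vertex integrity.

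If $\gc$ contains all paths, the proof of Theorem~\ref{thm:paths} applies. Otherwise let $d_a$ be the center of a star with $a$ leaves for each $a\in[t]$, and let the evidence predicate $E$ lead from each center to its leaves.

\emph{Part 1.} Let $\Omega$ consist of $\forall x\forall y:R(x,y)\leftrightarrow\exists z:(x<z\land E(z,y))$ and the constraint $|R|=\sum_{a=1}^t a(a-1)$. If $d_a$ has $\rho(a)$ predecessors under $<$, then $|R|=\sum_a a\rho(a)$. By the rearrangement inequality, the constraint holds exactly when $\rho(a)=a-1$ for all $a$. So $U=1$.

\emph{Part 2.} Comparing the stars by injections would make $U$ divisible by $p$. Instead we compute the base-$p$ digits of their sizes by repeated grouping, in the manner of \citet{fischer03}. The digit positions must themselves be ordered. We use the centers for this purpose, in the order $<$ that is still to be checked. A center with $i$ predecessors serves as \emph{level} $i$.

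The four variables are $\ell,x,y,z$. We use free ternary predicates $\nm{Blk}(\ell,x,y)$ and $S_j(\ell,x,y)$ for $j\in\ZZ_p$, and free binary predicates $L_i(\ell,x)$ for $i\in[p-1]$. Write $\nm{Sib}(x,y)$ for $\exists z:E(z,x)\land E(z,y)$. The ternary predicates are required to imply $D(\ell)\land\nm{Sib}(x,y)$, and the $L_i$ to imply $D(\ell)\land\nm{Sib}(x,x)$. In addition, $\Omega$ contains the following conditions, with free variables universally quantified.
\begin{itemize}
\item[(a)] If $\ell$ is the first level, then $\nm{Blk}(\ell,x,y)\leftrightarrow(x=y\land\nm{Sib}(x,x))$. If $\nm{Succ}(z,\ell)$, then $\nm{Blk}(\ell,x,y)\leftrightarrow\bigvee_jS_j(z,x,y)$.
\item[(b)] The $L_i$ are pairwise disjoint, and
\begin{align*}
L_i(\ell,x)\land\nm{Sib}(x,y)&\to\bigl(L_i(\ell,y)\leftrightarrow\nm{Blk}(\ell,x,y)\bigr)&&(1\le i\le p-1),\\
L_{i+1}(\ell,x)&\to\exists y:\nm{Sib}(x,y)\land L_i(\ell,y)&&(1\le i\le p-2).
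\end{align*}
\item[(c)] The $S_j$ are pairwise disjoint, and for all $i,j\in\ZZ_p$,
\begin{gather*}
S_0(\ell,x,y)\leftrightarrow\Bigl(\nm{Blk}(\ell,x,y)\land\bigwedge_{k=1}^{p-1}\lnot L_k(\ell,x)\Bigr),\qquad S_0(\ell,x,x)\to\exists y:S_1(\ell,x,y),\\
S_j(\ell,x,y)\to S_{-j}(\ell,y,x),\qquad S_i(\ell,x,y)\land S_j(\ell,y,z)\to S_{i+j}(\ell,x,z).
\end{gather*}
\end{itemize}

Fix any linear order on $D$. We count the solutions of (a)--(c), which are chosen independently in different stars. Consider the star with $a$ leaves, and put $a_\ell=\lfloor a/p^\ell\rfloor$. We show by induction that $\nm{Blk}(\ell,\cdot,\cdot)$ is an equivalence relation on a subset of its leaves and has $a_\ell$ classes, which we call \emph{blocks}. At level $0$ the blocks are the single leaves.

At level $\ell$, condition~(b) says that for some $r\le p-1$ the predicates $L_1,\dots,L_r$ mark $r$ distinct blocks, one each, and the other $L_i$ mark nothing. By (c), the classes of $S_0$ are the unmarked blocks. The last two implications in (c) make each $S_j$ a partial injection on these blocks. The injection $S_1$ is total, so it is a permutation $\sigma$, and then $S_j=\sigma^j$ and $\sigma^p$ is the identity. Since $S_0$ and $S_1$ are disjoint, all cycles of $\sigma$ have length $p$. Conversely, every such permutation of the unmarked blocks satisfies (c). It follows that $r=a_\ell\bmod p$, which is digit $\ell$ of $a$. By (a), the $a_{\ell+1}$ cycles of $\sigma$ form the blocks of the next level. This completes the induction.

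The number of choices at level $\ell$ is
\[
\frac{a_\ell!}{(a_\ell-r)!}\cdot\frac{(a_\ell-r)!}{p^{a_{\ell+1}}\,a_{\ell+1}!}=\frac{a_\ell!}{p^{a_{\ell+1}}\,a_{\ell+1}!}.
\]
As $a\le t<p^t$, we have $a_t=0$, and the product over the $t$ levels telescopes to $U_a=a!/p^{a_1+\dots+a_t}$. By Legendre's formula, $U_a$ is not divisible by $p$.

Whatever the order on $D$ is, the formula $\nm{Dig}_i(\ell,x)=\exists z:E(x,z)\land L_i(\ell,z)$ therefore says that digit $\ell$ of the size of the star at $x$ is at least $i$. The last conjunct of $\Omega$ is
\begin{align*}
\forall x\forall y:\ x<y\to\exists\ell:\ &\bigvee_i\bigl(\nm{Dig}_i(\ell,y)\land\lnot\nm{Dig}_i(\ell,x)\bigr)\\
&\land\ \forall z:\Bigl(\ell<z\to\bigwedge_i\bigl(\nm{Dig}_i(z,x)\leftrightarrow\nm{Dig}_i(z,y)\bigr)\Bigr),
\end{align*}
where $\ell$ is reused as the bound variable inside $\nm{Dig}_i(z,\cdot)$. It says that the sizes of the stars increase along $<$. It accepts every solution of (a)--(c) for the order $d_1<\dots<d_t$, and none for any other order. So \eqref{eq:reduction} holds with $U=\prod_{a=1}^tU_a$.
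\end{proof}

\subsection{Bounded Vertex Integrity}

It remains to treat the subgraph-closed classes that Theorem~\ref{thm:stars} does not cover. Their evidence has so many automorphisms that the usual cancellation of orbits in modular counting \citep[see, e.g.,][]{fj15} leaves few models.

\begin{theorem}\label{thm:vi}
Fix a first-order sentence, possibly with cardinality constraints, whose predicates have arity at most $r$, where $r\ge2$. Fix integer weights and a modulus $m\ge2$. On evidence whose Gaifman graphs have bounded vertex integrity, $Z(\ev)\bmod m$ can be computed in time $2^{O(\log^rn)}$.
\end{theorem}

\begin{proof}
We may assume that the modulus is $q=p^e$. Find by exhaustive search a set $S$ of bounded size whose removal leaves components of bounded size. Call two components alike if some bijection between them, extended by the identity on $S$, preserves the evidence. There are $O(1)$ classes of alike components. Split each class, according to the base-$p$ expansion of its size, into \emph{batches} whose sizes are powers of $p$. There are $O(\log n)$ batches. In a batch of size $p^k$, identify all components with a fixed one by such bijections, and index them by the words in $\ZZ_p^k$.

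For a batch and a word $u$ of length less than $k$, let $\rho_u$ add $1$ to letter $|u|+1$ of every index that begins with $u$. This is an automorphism of the evidence. All these maps together generate a group $\Sigma$, which is a direct product of iterated wreath products of $\ZZ_p$ and hence a $p$-group. Each $\rho_u$ is conjugate to $\rho_{0^{|u|}}$ by maps belonging to shorter words. So $\Sigma$ has a generating set $J$ of size $O(\log^2n)$.

We claim that the pointwise stabilizer of fewer than $r$ elements has $O(\log n)$ orbits on $\Delta$. The set $S$ and the components of the fixed elements account for $O(1)$ orbits. For any other component, let $u$ be the shortest prefix of its index that is not a prefix of the index of a fixed element in its batch. The stabilizer contains all $\rho_{u'}$ for which $u'$ begins with $u$, and these act transitively on the indices that begin with $u$. There are $O(\log n)$ possible pairs of a batch and such a prefix, which proves the claim. Choosing the entries of a tuple one at a time, we see that $\Sigma$ has $O(\log^rn)$ orbits on ground atoms.

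The group $\Sigma$ permutes the models and preserves their weights. An orbit of size at least $q$ has size divisible by $q$. It therefore suffices to list the models whose orbits have size less than $q$.

For each $j<q$ and each family $(\pi_g)_{g\in J}$ of permutations of $[j]$, form a graph on the pairs $(\alpha,i)$, where $\alpha$ is a ground atom and $i\in[j]$. Its edges join $(\alpha,i)$ to $(g\alpha,\pi_g(i))$ for $g\in J$. Fix one atom from each $\Sigma$-orbit. Every connected component contains a pair whose first entry is one of these atoms, so there are $O(\log^rn)$ connected components. For every union $W$ of them, list the world whose true atoms are $\{\alpha:(\alpha,1)\in W\}$. There are $2^{O(\log^2n)}$ graphs, so $2^{O(\log^rn)}$ worlds are listed.

Let $\mu_1,\dots,\mu_j$ be an orbit with $j<q$, and define $\pi_g$ by $g\mu_i=\mu_{\pi_g(i)}$. Then $\{(\alpha,i):\alpha\text{ is true in }\mu_i\}$ is a union of connected components, so $\mu_1$ is listed. We remove duplicates and keep the worlds that agree with $\ev$, satisfy the sentence, and have an orbit of size less than $q$. Each test takes polynomial time. The sum of the remaining weights is congruent to $Z(\ev)$.
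\end{proof}

\section{New Results on Completion and Packing Problems}\label{sec:app}

A completion problem chooses new edges among all pairs of vertices. Its solutions can have large treewidth and clique-width even when the input graph is a forest. Theorem~\ref{thm:main} restricts only the input.

\begin{theorem}
Fix $m\ge2$, a CMSO-definable graph property, and a graph class $\gc$ of bounded shrub-depth. For $G\in\gc$, the following numbers can be computed modulo $m$ in polynomial time, and in linear time if $\gc$ has bounded treedepth:
\begin{enumerate}
\item the number of supergraphs of $G$ on the same vertex set that have the property;
\item the number of spanning subgraphs of $G$ that have the property;
\item the number of sets of pairwise edge-disjoint triangles of $G$, and the number of such sets that cover every edge.
\end{enumerate}
\end{theorem}

\begin{proof}
Give the edge relation $E$ of $G$ as evidence and set all weights to $1$. For the first two items, require a free predicate $R$ to be symmetric and irreflexive, to have the property, and to contain $E$ or be contained in $E$, respectively. These are binary CMSO sentences. For the third item use the \CL3 sentence
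\[
\forall x\forall y\forall z:\bigl(T(x,y,z)\to E(x,y)\land T(y,x,z)\land T(y,z,x)\bigr)\ \land\ \forall x\forall y\,\exists_{\le1}z:T(x,y,z).
\]
Its models correspond bijectively to the sets of edge-disjoint triangles. To cover every edge, add $\forall x\forall y:E(x,y)\to\exists z:T(x,y,z)$.
\end{proof}

The first item includes the planar, the chordal and the perfect completions of $G$. In the same way, Theorem~\ref{thm:main} applies to sentence~\eqref{eq:poset}. The partial orders that contain a given relation of bounded treedepth can thus be counted modulo $m$ in linear time.

\section{Conclusion}

Modulo a fixed integer, WFOMC can combine many variables with uninterpreted binary predicates. For subgraph-closed classes of Gaifman graphs, and assuming $\mathsf{NP}\ne\mathsf{RP}$, this is possible in polynomial time exactly when the treedepth is bounded. The same boundary holds for \CL3. With four variables and ternary predicates, vertex integrity separates quasi-polynomial time from \modP-hardness. Our deletion thresholds come from the pigeonhole principle and are iterated along the height of the tree. We have not determined their true growth, and we do not know which individual three-variable sentences stay tractable modulo $m$ under all evidence of bounded treewidth.

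\end{document}
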